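\documentclass[a4paper]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\her}{\mathrm{Her}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\coker}{coker}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\fp}{\mathfrak{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Error term in the Haar matrix model via positivity]{Error term in the Haar matrix model of the Cohen-Lenstra heuristic via positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Zhu found the secondary term in the probability that a Haar random $n\times(n+m)$ matrix over $\BZ_p$, with $m\geq 0$, has a prescribed finite cokernel. Their remainder is $O(p^{-2n})$ with an explicit constant independent of the cokernel, and their proof diagonalizes a Markov chain. We give a short elementary proof: the remainder is the difference of two non-negative functions, each of total mass $p^{-2(n+m)}/(p-1)^2$. This lowers the constant and also bounds the sum of the absolute remainders over all groups. By a separate argument, we read off the spectra of their corank chains from the return probabilities.
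\end{abstract}
\maketitle

\section{Introduction}
\subsection{Cohen-Lenstra measure}
Let $p$ be an odd prime. Cohen and Lenstra \cite{CL} conjectured that a finite abelian $p$-group $G$ occurs as the $p$-part of the class group of a quadratic field with frequency proportional to $|G|^{-m}|\Aut(G)|^{-1}$, where $m=0$ for imaginary fields and $m=1$ for real fields. For every prime $p$ and integer $m\geq 0$, the same weights describe the cokernel of a Haar random $n\times(n+m)$ matrix over $\BZ_p$ as $n\to\infty$; see Friedman and Washington \cite{FW} and Wood \cite{Wood}.

Xu and Zhu \cite{XZ} refined this limit to a two-term expansion, which led them to a conjecture on the error term for class groups. The purpose of this paper is to simplify the proof of their expansion. Our results concern only the matrix model.

\subsection{Error term in the matrix model}
Let $R$ be a complete discrete valuation ring with maximal ideal $\fp$ and finite residue field $\BF_q$. The main example is $R=\BZ_p$, $q=p$, where the finite $R$-modules are the finite abelian $p$-groups. Put
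\[
\rk(G)=\dim_{\BF_q}G/\fp G,\qquad \eta_i=\prod_{j=1}^{i}(1-q^{-j})\quad(0\leq i\leq\infty).
\]
Fix an integer $m\geq 0$. For a finite $R$-module $G$, let $\mu_n(G)$ be the probability that a Haar random $M\in\Mat_{n\times(n+m)}(R)$ has $\coker M:=R^n/MR^{n+m}$ isomorphic to $G$, and set
\[
w_m(G)=\frac{\eta_\infty/\eta_m}{|G|^m|\Aut(G)|},\qquad
\lambda_m(G)=\frac{w_m(G)(1+q^{-m}-q^{\rk(G)})}{q-1},\qquad
\kappa=\frac{1}{(q-1)q^m}.
\]
Sums over $G$ run over the isomorphism classes of finite $R$-modules.

\begin{theorem}\label{thm:main}
For integers $m,n\geq 0$ and a finite $R$-module $G$, write
\[
\mu_n(G)=w_m(G)+\lambda_m(G)q^{-n}+E_n(G).
\]
Then
\[
|E_n(G)|\leq\kappa^2q^{-2n}\qquad\text{and}\qquad\sum_G|E_n(G)|\leq 2\kappa^2q^{-2n}.
\]
Moreover, $2\kappa^2<\left(\eta_m^2/\eta_\infty^2-1\right)^{1/2}$.
\end{theorem}

The main theorem of Xu and Zhu \cite[Theorem 4]{XZ} is the first estimate for $R=\BZ_p$, with the larger constant $(\eta_m^2/\eta_\infty^2-1)^{1/2}$ in place of $\kappa^2$.

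Both proofs use the classical product formula for $\mu_n(G)$. For a single $G$, that formula gives the first two terms at once, so the work lies in bounding the remainder explicitly and uniformly in $G$. In \cite{XZ} this is done by passing to a Markov chain on coranks, constructing its eigenvectors, proving their completeness by $q$-series estimates, and computing a spectral projection. We observe instead that the product formula has an obvious lower bound of total mass exactly $1-\kappa^2q^{-2n}$. As $\mu_n$ has mass $1$, this one-sided bound controls the error on both sides. The argument needs no operator, no $q$-series identity and no estimate for $|\Aut(G)|$. Section \ref{sec:coker} contains all of it, including the proof of the product formula.

\subsection{Coranks over finite fields}
The corank of a matrix is its number of rows minus its rank. Let $X_{n,m}$ be the corank of a uniform random matrix in $\Mat_{n\times(n+m)}(\BF_q)$, and put
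\[
\pi_m(r)=\frac{\eta_\infty}{q^{r(r+m)}\eta_r\eta_{r+m}}.
\]
Grouping the modules in Theorem \ref{thm:main} by rank recovers \cite[Corollary 7]{XZ}, again with a smaller constant.

\begin{corollary}\label{cor:uniform}
For a prime power $q$ and integers $m,n\geq 0$,
\[
\left|\sum_{r=0}^{\infty}\bigl|\Prob(X_{n,m}=r)-\pi_m(r)\bigr|-2\pi_m(0)\kappa q^{-n}\right|\leq 2\kappa^2q^{-2n}.
\]
\end{corollary}

Fulman and Goldstein \cite{FG} found the order of magnitude of this distance. Arratia and Earnest \cite[Theorem 6.2]{AE} then computed it exactly, and the corollary also follows from their formula. Their argument is the closest precedent for ours that we know: it applies the inequality $\prod(1-t_i)\geq 1-\sum t_i$ to the corank version of the product formula, in order to find the sign of $\Prob(X_{n,m}=r)-\pi_m(r)$.

\medskip
The spectral results of \cite{XZ} are not needed for Theorem \ref{thm:main}, but they too have a short proof. A \emph{birth-death matrix} is a stochastic matrix $P$ on $\BZ_{\geq0}$ with $P(i,j)>0$ for $|i-j|=1$ and $P(i,j)=0$ for $|i-j|>1$. It is determined by its off-diagonal entries. All our examples satisfy $P(i,i+1)/P(i+1,i)\to0$, so there is a unique probability distribution $\pi$ with $\pi(i)P(i,j)=\pi(j)P(j,i)$. We let $P$ act by $\nu\mapsto\nu P$ on the Hilbert space $\ell^2(\pi)$ of complex sequences with $\|\nu\|^2=\sum_i|\nu(i)|^2/\pi(i)<\infty$.

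The corank $X_{n,m}$ evolves with $n$ according to the birth-death matrix (see \cite{Gerth})
\[
P_m(i,i+1)=q^{-1-2i-m},\qquad P_m(i,i-1)=(1-q^{-i})(1-q^{-m-i}).
\]
Its symmetric, alternating and Hermitian analogues $P_\sym$, $P_\alt$, $Q_\alt$ and $P_\her$ are written out in Section \ref{sec:corank}. The next two statements are due to Xu and Zhu \cite[Theorems 6 and 8]{XZ}.

\begin{theorem}\label{thm:uniform}
For real $q>1$ and $m>-1$, the operator $P_m$ is compact. Its eigenvalues are the numbers $q^{-k}$, $k\geq0$, and they are simple.
\end{theorem}

\begin{theorem}\label{thm:others}
For a prime power $q$, the operators $P_\sym$, $P_\alt$, $Q_\alt$ and $P_\her$ are compact with simple eigenvalues. The set of eigenvalues is
\begin{enumerate}
\item $\{\pm q^{-k}:k\geq0\}\setminus\{-1\}$ for $P_\sym$;
\item $\{q^{-2k}:k\geq0\}$ for $P_\alt$ and for $Q_\alt$;
\item $\{(-q)^{-k}:k\geq0\}$ for $P_\her$.
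\end{enumerate}
\end{theorem}

Here we use the principle of Karlin and McGregor \cite{KM} that the return probabilities $P^n(0,0)$ are the moments of the spectral measure. For the chains above they are explicit products, so no eigenvector has to be constructed and completeness needs no estimate. In related work, Lvov \cite{Lvov} determined the spectrum of the corresponding chain on finite abelian $p$-groups for $m=0$. The weights $\pi_m$ also appear in the theory of the Al-Salam-Carlitz polynomials \cite{AC,BV}, which we do not use.

\section{Cokernel distribution of random matrices}\label{sec:coker}
In this section we abbreviate $w=w_m(G)$ and $r=\rk(G)$.

\subsection{Product formula}
Define
\[
A_n(r)=\prod_{i=0}^{r-1}(1-q^{i-n}),\qquad B_n=\prod_{j>n+m}(1-q^{-j})=\frac{\eta_\infty}{\eta_{n+m}}.
\]
The number $A_n(r)$ is the probability that a uniform $r\times n$ matrix over $\BF_q$ has independent rows, or equivalently that its columns span $\BF_q^r$. It vanishes for $n<r$ and increases to $1$ with $n$. By Nakayama's lemma, it is also the probability that $n$ independent Haar random elements generate a given finitely generated $R$-module $H$ with $\dim H/\fp H=r$.

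The following lemma and its proof are standard; see \cite{CL,FW,Wood,FK}.

\begin{lemma}\label{lem:product}
We have
\begin{equation}\label{eq:product}
\mu_n(G)=w\,A_n(r)/B_n
\end{equation}
and
\begin{equation}\label{eq:moments}
\sum_Gw=1,\qquad\sum_Gw\,(q^r-1)=q^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
There are $|G|^nA_n(r)$ surjections $R^n\to G$, hence $|G|^nA_n(r)/|\Aut(G)|$ submodules $L\subset R^n$ with $R^n/L\simeq G$. The $n+m$ columns of $M$ all lie in a given such $L$ with probability $|G|^{-n-m}$. Conditionally on this, they are independent Haar random elements of $L\simeq R^n$, and they generate $L$ with probability $A_{n+m}(n)=\eta_{n+m}/\eta_m$. Multiplying the number of submodules by these two probabilities gives \eqref{eq:product}.

A proper subspace over the fraction field meets $R^n$ in a null set. So the first $n$ columns of $M$ are almost surely independent, $\coker M$ is almost surely finite, and $\sum_G\mu_n(G)=1$. Next, $q^{\rk(\coker M)}-1$ counts the nonzero row vectors in $\BF_q^n$ that annihilate $M\bmod\fp$, so its mean is $(q^n-1)q^{-n-m}$. By \eqref{eq:product}, these two facts read
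\[
\sum_GwA_n(r)=B_n,\qquad\sum_GwA_n(r)(q^r-1)=B_n(1-q^{-n})q^{-m}.
\]
Letting $n\to\infty$ gives \eqref{eq:moments} by monotone convergence.
\end{proof}

\subsection{Error term}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
a=a(G)=\sum_{i=0}^{r-1}q^{i-n}=\frac{q^r-1}{q-1}\,q^{-n},\qquad b=\sum_{j>n+m}q^{-j}=\kappa q^{-n}.
\]
Then $\lambda_m(G)q^{-n}=w(b-a)$, and \eqref{eq:moments} says that $\sum_Gw=1$ and $\sum_Gwa=b$.

We have $A_n(r)\geq1-a$. For $r\leq n$ this is the inequality $\prod(1-t_i)\geq1-\sum t_i$ with $t_i\in[0,1]$, and for $r>n$ it holds because $a\geq1$. Also $1/B_n\geq\prod_{j>n+m}(1+q^{-j})\geq1+b$. Since $A_n(r)\geq0$, formula \eqref{eq:product} gives
\[
D(G):=\mu_n(G)-w(1-a)(1+b)\geq0.
\]
Now
\[
E_n(G)=D(G)-wab,\qquad\sum_GD(G)=1-(1-b)(1+b)=b^2,\qquad\sum_Gwab=b^2.
\]
Thus $E_n$ is the difference of two non-negative functions, each of total mass $b^2$. Hence $|E_n(G)|\leq b^2$ and $\sum_G|E_n(G)|\leq2b^2$.

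Finally, $\eta_m/\eta_\infty=\prod_{j>m}(1-q^{-j})^{-1}\geq e^\kappa$ and $0<\kappa\leq1$, so that
\[
\eta_m^2/\eta_\infty^2-1\geq e^{2\kappa}-1>2\kappa+2\kappa^2\geq4\kappa^4.\qedhere
\]
\end{proof}

\begin{remark}
Formula \eqref{eq:product} says that $\mu_n(G)=wF_r(q^{-n})$, where
\[
F_r(x)=\prod_{i=0}^{r-1}(1-q^ix)\prod_{j>m}(1-q^{-j}x)^{-1}
\]
is holomorphic for $|x|<q^{m+1}$. For each fixed $G$, the Taylor series of $F_r$ therefore gives a convergent expansion of $\mu_n(G)$ to all orders in $q^{-n}$.
\end{remark}

\section{Spectrum of birth-death chains}
\subsection{Return probabilities}
We use the spectral theorem in the following form \cite[Section VII.2]{RS}. Let $T$ be a bounded self-adjoint operator, and let $e$ be a vector such that $e,Te,T^2e,\dots$ span a dense subspace. Then $T$ is unitarily equivalent to multiplication by $t$ on $L^2(\BR,\sigma)$, where $\sigma$ is a compactly supported positive measure with $\int t^n\,d\sigma=\langle T^ne,e\rangle$ for all $n\geq0$.

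\begin{lemma}\label{lem:return}
Let $P$ be a birth-death matrix, reversible with respect to a probability distribution $\pi$. Suppose that
\[
P^n(0,0)=\sum_{k=0}^\infty c_kt_k^n\qquad\text{for all }n\geq0,
\]
where $c_k>0$ and the $t_k$ are distinct nonzero real numbers tending to $0$. Then $P$ is compact on $\ell^2(\pi)$, its eigenvalues are exactly the $t_k$, and they are simple.
\end{lemma}

\begin{proof}
Let $\delta_i$ be the unit mass at $i$. In the orthonormal basis $e_i=\sqrt{\pi(i)}\,\delta_i$, the operator $P$ is tridiagonal with entries $\sqrt{P(i,j)P(j,i)}\in[0,1]$, so it is bounded and self-adjoint. The last nonzero coordinate of $e_0P^n$ has index $n$, so these vectors span all finitely supported sequences. The spectral theorem thus applies with $e=e_0$, and $\sigma$ has moments $\langle e_0P^n,e_0\rangle=P^n(0,0)$.

By the Weierstrass approximation theorem, two compactly supported measures with the same moments are equal. Hence $\sigma=\sum_kc_k\delta_{t_k}$. Multiplication by $t$ on $L^2(\BR,\sigma)$ is then the diagonal operator with entries $t_k\to0$.
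\end{proof}

\subsection{A two-parameter family}
Let $P_{u,z}$ be the tridiagonal matrix on $\BZ_{\geq0}$ with row sums $1$ and
\[
P_{u,z}(i,i+1)=zu^{2i}\quad(i\geq0),\qquad P_{u,z}(i,i-1)=(1-u^i)(1-zu^{i-1})\quad(i\geq1).
\]
The choice $(u,z)=(q^{-1},q^{-m-1})$ gives $P_m$.

\begin{lemma}\label{lem:family}
Let $u,z$ be real with $0<|u|<1$ and $0<z<1$, and suppose that $P_{u,z}$ is a birth-death matrix. Then it is compact, its eigenvalues are the numbers $u^k$, $k\geq0$, and they are simple.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:return}
P_{u,z}^n(0,0)=\prod_{j=0}^{n-1}(1-zu^j).
\end{equation}
For fixed $n$, both sides are polynomials in $u$ and $z$. It is therefore enough to treat $(u,z)=(q^{-1},q^{-m-1})$ with $q$ prime and $m\in\BZ_{\geq0}$, as this gives infinitely many $z$ for each of infinitely many $u$.

Take an $n\times(n+m)$ matrix over $\BF_q$ of corank $i$. A new uniform row raises the corank by one with probability $q^{-m-i}$, and otherwise preserves it. If the corank is now $j$, a new uniform column preserves it with probability $q^{-j}$, and otherwise lowers it by one. These two steps compose to $P_m$. Hence $P_m^n(0,0)=\Prob(X_{n,m}=0)=A_{n+m}(n)$, which is \eqref{eq:return}.

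For $|x|<1$, Euler's identity \cite[Section 1.3]{GR} states that
\[
f(x):=\prod_{j=0}^\infty(1-xu^j)^{-1}=\sum_{k=0}^\infty\frac{x^k}{(1-u)\cdots(1-u^k)};
\]
it follows by comparing coefficients in $(1-x)f(x)=f(ux)$. Therefore
\begin{equation}\label{eq:euler}
\prod_{j=0}^{n-1}(1-zu^j)=\frac{f(zu^n)}{f(z)}=\sum_{k=0}^\infty c_ku^{kn},\qquad c_k=\frac{z^k}{f(z)(1-u)\cdots(1-u^k)}>0.
\end{equation}
Now apply Lemma \ref{lem:return} with $t_k=u^k$.
\end{proof}

\section{Coranks of random matrices}\label{sec:corank}
\subsection{Uniform case}
\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Take $R=\BF_q[[t]]$. Then $\rk(\coker M)$ is the corank of $M\bmod\fp$, and \eqref{eq:product} gives
\[
\Prob(X_{n,m}=r)=\frac{A_n(r)}{B_n}\sum_{\rk(G)=r}w_m(G).
\]
For $n=r$ the left side is $q^{-r(r+m)}$ and $A_r(r)=\eta_r$, so the sum on the right equals $\pi_m(r)$.

Put $\Lambda(r)=\sum_{\rk(G)=r}\lambda_m(G)$. By Theorem \ref{thm:main}, the sum $\sum_r|\Prob(X_{n,m}=r)-\pi_m(r)|$ differs from $q^{-n}\sum_r|\Lambda(r)|$ by at most $2\kappa^2q^{-2n}$. We have $\sum_r\Lambda(r)=0$ by \eqref{eq:moments}, and $\Lambda(r)\leq0$ for $r\geq1$ because $1+q^{-m}\leq q$. Hence $\sum_r|\Lambda(r)|=2\Lambda(0)=2\pi_m(0)\kappa$.
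\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Both $u=q^{-1}$ and $z=q^{-m-1}$ lie in $(0,1)$. The diagonal entries
\[
P_m(i,i)=q^{-i}(1-q^{-m-i-1})+q^{-m-i}(1-q^{-i})
\]
are positive, so $P_m=P_{u,z}$ is a birth-death matrix and Lemma \ref{lem:family} applies.
\end{proof}

\subsection{Symmetric case}
The birth-death matrix $P_\sym$ is given by
\[
P_\sym(i,i+1)=q^{-i-1},\qquad P_\sym(i,i-1)=1-q^{-i}.
\]
We use two classical counts. A uniform symmetric $n\times n$ matrix over $\BF_q$ has corank $r$ with probability $P_\sym^n(0,r)$ \cite{Gerth}, and it is invertible with probability $\prod_{j=1}^{\lceil n/2\rceil}(1-q^{1-2j})$ \cite{Mac}.

\begin{proof}[Proof of Theorem \ref{thm:others}(1)]
Apply \eqref{eq:euler} with $(u,z)=(q^{-2},q^{-1})$ and with $\lceil n/2\rceil$ in place of $n$. This gives
\[
P_\sym^n(0,0)=\sum_{k=0}^\infty c_kq^{-2k\lceil n/2\rceil}
=\sum_{k=0}^\infty c_k\left(\frac{1+q^{-k}}{2}\,(q^{-k})^n+\frac{1-q^{-k}}{2}\,(-q^{-k})^n\right),
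\]
as one checks for even and odd $n$ separately. The coefficient of $(-1)^n$ is zero and all the others are positive, so Lemma \ref{lem:return} gives the result.
\end{proof}

\subsection{Alternating case}
For alternating matrices of odd and of even size, the birth-death matrices are respectively
\begin{align*}
P_\alt(i,i+1)&=q^{-4i-3},&P_\alt(i,i-1)&=(1-q^{-2i})(1-q^{-2i-1}),\\
Q_\alt(i,i+1)&=q^{-4i-1},&Q_\alt(i,i-1)&=(1-q^{-2i})(1-q^{-2i+1}).
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:others}(2)]
Apply Lemma \ref{lem:family} with $(u,z)=(q^{-2},q^{-3})$ for $P_\alt$, and with $(u,z)=(q^{-2},q^{-1})$ for $Q_\alt$.
\end{proof}

The second specialization was observed for cokernel distributions by Fulman and Kaplan \cite[Theorem 3.2]{FK}.

\subsection{Hermitian case}
Here the birth-death matrix is
\[
P_\her(i,i+1)=q^{-2i-1},\qquad P_\her(i,i-1)=1-q^{-2i}.
\]

\begin{proof}[Proof of Theorem \ref{thm:others}(3)]
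Take $(u,z)=(-q^{-1},q^{-1})$. Then $zu^{2i}=q^{-2i-1}$ and
\[
(1-u^i)(1-zu^{i-1})=(1-u^i)(1+u^i)=1-q^{-2i}.
\]
Thus $P_\her=P_{u,z}$, and Lemma \ref{lem:family} applies.
\end{proof}

\end{document}
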